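# A NEAREST-POINT PROOF OF DUALITY AND CONVERGENCE FOR BOX-CONSTRAINED LINEAR PROGRAMS IN $L^\infty$

Claude

*Autonomous unpublished manuscript*

We give a short proof of the results of Tobias [1] on feasible linear programs in $L^\infty$ with an operator equation and two-sided bounds. These are solvability, absence of a duality gap, reduction of the dual to an unconstrained problem, and convergence of approximations with finitely many equations. The cost and the operator are assumed weak\* continuous. This is implicit in the compactness arguments of [1], and an example shows that neither assumption can simply be omitted. The main step is to take the point nearest to the origin in a compact convex subset of a Euclidean space. No perturbed problem, penalty parameter or quoted duality theorem is used, and the closed range condition of [1] is not needed.

**1.** Fix a probability space $(\Omega,\mathcal F,P)$ and σ-algebras $\mathcal F_1\subseteq\dots\subseteq\mathcal F_N\subseteq\mathcal F$. Put

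$$X=\prod_{i=1}^N L^\infty(\mathcal F,R^{n_i}),\qquad Y=\prod_{i=1}^N L^\infty(\mathcal F_i,R^{l_i}),$$

and write $X_1\subseteq X^*$, $Y_1\subseteq Y^*$ for the corresponding products of $L^1$ spaces. The data are a bounded linear operator $A:X\to Y$, elements $y\in Y$ and $\sigma\in X^*$, and a box $K=\{x\in X: c_1\le x\le c_2\text{ a.s.}\}$ with $c_1,c_2\in X$. Weak\* continuity of the cost and of the operator means that

$$\sigma\in X_1,\qquad A^*Y_1\subseteq X_1. \tag{H}$$

The second condition holds for operators built from bounded random matrices and conditional expectations.

Topological terms on $K$ refer to the weak\* topology, induced by $X_1$. The box is compact and sequentially compact. Indeed, as a bounded closed convex subset of the Hilbert space $L^2$, it has both properties for the weak topology of $L^2$. Every functional from $X_1$ is continuous on $K$ in that topology, being the uniform limit on $K$ of its bounded truncations.

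**2.** Problem (P) is

$$\langle x,\sigma\rangle\to\min,\qquad x\in M=\{x\in K: Ax=y\}. \tag{1}$$

Throughout the paper we assume $M\ne\varnothing$ and fix $x_0\in M$. The dual problem (D), in the variables $\lambda\in Y^*$ and $\lambda_1,\lambda_2\in X^*$, is

$$\langle c_1,\lambda_1\rangle-\langle c_2,\lambda_2\rangle-\langle y,\lambda\rangle\to\max,\qquad \lambda_1-\lambda_2=\sigma+A^*\lambda,\quad \lambda_1,\lambda_2\ge0. \tag{2}$$

Let $\alpha$ and $\beta$ be their values. For $\lambda\in Y^*$ and a linear subspace $\Lambda\subseteq Y^*$ define

$$L(x,\lambda)=\langle x,\sigma\rangle+\langle Ax-y,\lambda\rangle,\qquad g(\lambda)=\inf_{x\in K}L(x,\lambda),$$

$$M_\Lambda=\{x\in K:\langle Ax-y,\psi\rangle=0\text{ for all }\psi\in\Lambda\}\supseteq M.$$

**Proposition 1.** *Let $\sigma\in X_1$ and $A^*\Lambda\subseteq X_1$. Then*

$$\min_{x\in M_\Lambda}\langle x,\sigma\rangle=\sup_{\lambda\in\Lambda}g(\lambda), \tag{3}$$

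*and the minimum is attained.*

**Proof.** Call the right side $\gamma$. For $x\in M_\Lambda$ and $\lambda\in\Lambda$ we have $g(\lambda)\le L(x,\lambda)=\langle x,\sigma\rangle$. Hence $\gamma$ is finite and $\gamma\le\langle x,\sigma\rangle$ on $M_\Lambda$. It remains to solve in $K$ the equations $\langle x,\sigma\rangle=\gamma$ and $\langle Ax-y,\psi\rangle=0$, $\psi\in\Lambda$. Each defines a closed subset of the compact set $K$, so it suffices to treat finitely many $\psi_1,\dots,\psi_m\in\Lambda$. Put

$$r(x)=\big(\langle x,\sigma\rangle-\gamma,\ \langle Ax-y,\psi_1\rangle,\dots,\langle Ax-y,\psi_m\rangle\big)\in R^{m+1}.$$

Let $a=(a_0,\dots,a_m)$ be the point of the compact convex set $r(K)$ nearest to the origin. We must show that $a=0$. For $x\in K$ the function $t\mapsto|a+t(r(x)-a)|^2$ on $[0,1]$ is smallest at $t=0$, whence

$$(a,r(x))\ge|a|^2,\qquad x\in K. \tag{4}$$

Suppose $a\neq0$. At $x=x_0$, (4) gives $a_0(\langle x_0,\sigma\rangle-\gamma)>0$. The second factor is nonnegative, so $a_0>0$. Dividing (4) by $a_0$ and putting $\lambda=\sum_{k=1}^m(a_k/a_0)\psi_k\in\Lambda$, we get $g(\lambda)\ge\gamma+|a|^2/a_0$. This contradicts the definition of $\gamma$. ∎

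Next we identify $g$ with the objective of (D). Recall that the negative variation $s^-$ of $s\in X^*$ is given, for $d\ge0$, by $\langle d,s^-\rangle=\sup_{0\le u\le d}\langle -u,s\rangle$, and that $s^+=s+s^-\ge0$, $|s|=s^++s^-$. For integrable $s$ these are the pointwise operations. Put

$$F(\lambda)=\langle c_1+c_2,A^*\lambda\rangle+\langle c_1-c_2,|\sigma+A^*\lambda|\rangle-2\langle y,\lambda\rangle .$$

**Proposition 2.** *For fixed $\lambda\in Y^*$, the maximum in (2) over $\lambda_1,\lambda_2$ is attained at $\lambda_1=(\sigma+A^*\lambda)^+$, $\lambda_2=(\sigma+A^*\lambda)^-$, and it equals*

$$g(\lambda)=\tfrac12\big(\langle c_1+c_2,\sigma\rangle+F(\lambda)\big). \tag{5}$$

*Thus $\beta=\sup_{Y^*}g$, and every maximizer of $F$ yields a solution of* (D). *Condition* (H) *is not required here.*

**Proof.** Let $s=\sigma+A^*\lambda$. Any admissible pair satisfies $\langle c_1,\lambda_1\rangle-\langle c_2,\lambda_2\rangle\le\langle x,s\rangle$ for all $x\in K$, so its value in (2) is at most $g(\lambda)$. The pair $s^+,s^-$ attains this bound, since the substitution $x=c_1+u$ gives

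$$\inf_{x\in K}\langle x,s\rangle=\langle c_1,s\rangle-\langle c_2-c_1,s^-\rangle=\langle c_1,s^+\rangle-\langle c_2,s^-\rangle .$$

Inserting $s^\pm=(|s|\pm s)/2$ gives (5). ∎

**Proposition 3.** *Under* (H), *problem* (P) *has a solution and $\alpha=\beta=\sup_{Y_1}g$.*

**Proof.** We have $M_{Y_1}=M$, and $g\le\alpha$ on $Y^*$. By Proposition 1, (P) is solvable and $\alpha=\sup_{Y_1}g\le\beta\le\alpha$. ∎

**Remark 1.** In [1], the equality $\alpha=\beta$ is obtained by enlarging the box as in [2], applying the multiplier theorem of [3] to each enlarged problem, and passing to the limit. That theorem requires a closed range and an interior feasible point. Proposition 2 is stated in [1] with a reference to [4] in place of a proof.

The closest elementary argument known to us is that of Korman, McCann and Seis [5], for transport with capacity constraints. They penalize the equations, prove duality for the penalized problem, and estimate the limit as the penalty grows. Proposition 1 needs none of these three steps. By working at the level $\gamma$ itself, it obtains a minimizer and the equality of values together.

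**Remark 2.** Formula (3) is also a case of Fan's minimax theorem [6], which we do not use, and the ingredients of our proof are classical. Reduction to finitely many conditions by compactness is standard in minimax theory; see the short proof by separation in [7]. Inequality (4) is the nearest-point argument of [8]. Adding the squared excess of the cost over a lower bound to the squared residuals is the idea of Morrison's numerical method [9]. What we contribute is their arrangement: the single statement (3) gives existence, duality and, below, convergence of the values.

**Remark 3.** If $A$ has closed range, $\sigma\in X_1$, and only $\ker A$ is assumed weak\* closed, then (P) is still solvable and $\alpha=\beta$. Take $\Lambda=\{\lambda\in Y^*:A^*\lambda\in X_1\}$. By the closed range theorem, $A^*\Lambda$ consists of all elements of $X_1$ that vanish on $\ker A$. Hence $M_\Lambda=M$, and (3) applies.

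**3.** Let $\varphi_1,\varphi_2,\ldots\in Y_1$ be a total sequence, that is, one on which no nonzero element of $Y$ vanishes. Any basis of $Y_1$ is total. Following [1, 10], consider problem (P$_n$):

$$\langle x,\sigma\rangle\to\min,\qquad x\in K,\qquad \langle Ax-y,\varphi_k\rangle=0,\quad k=1,\dots,n. \tag{6}$$

Its dual (D$_n$) is (2) with $\lambda$ restricted to $\Lambda_n=\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$. Let $\alpha_n$ and $\beta_n$ be the two values. By Proposition 2, (D$_n$) is an unconstrained problem in $n$ variables:

$$\beta_n=\sup_{\Lambda_n}g=\tfrac12\Big(\langle c_1+c_2,\sigma\rangle+\sup_{a\in R^n}F\Big(\sum_{k=1}^na_k\varphi_k\Big)\Big). \tag{7}$$

**Proposition 4.** *Under* (H), *every* (P$_n$) *has a solution, and $\alpha_n=\beta_n\uparrow\alpha$. Any sequence of solutions $\bar x_n$ of* (P$_n$) *has a weak\* convergent subsequence, and the limit of every such subsequence solves* (P).

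**Proof.** Let $\Lambda_\infty=\bigcup_n\Lambda_n$. The feasible set of (P$_n$) is $M_{\Lambda_n}$, and $M_{\Lambda_\infty}=M$ by totality. Proposition 1 therefore gives solvability and

$$\alpha_n=\sup_{\Lambda_n}g\ \uparrow\ \sup_{\Lambda_\infty}g=\alpha .$$

A convergent subsequence exists because $K$ is sequentially compact. Its limit satisfies each equation in (6), since $\bar x_n$ does for $n\ge k$, and has cost $\lim\alpha_n=\alpha$. Hence it solves (P). ∎

The last step, the passage to a limit of $\bar x_n$, is the same as in [1].

The closing assertion of [1] also follows. Assume (H), and suppose that $F$ attains its maximum over each $\Lambda_n$ at some $\bar\lambda_n$. Then $g(\bar\lambda_n)=\beta_n\to\beta$, so $\bar\lambda_n$ is a maximizing sequence for $F$ on $Y^*$. If it converges weak\* to $\bar\lambda\in Y^*$, then $L(x,\bar\lambda)=\lim L(x,\bar\lambda_n)\ge\beta$ for all $x\in K$. Thus $g(\bar\lambda)=\beta$, and (D) is solvable.

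**Remark 4.** Condition (H) is not written out in [1]. Without it, both $\alpha=\beta$ and $\alpha_n\to\alpha$ can fail, even for surjective $A$. Take $N=1$, $\Omega=\{1,2,\dots\}$, $P\{j\}=2^{-j}$, with all sets measurable, and let $\ell$ be a Banach limit. For triples $x=(u,v,z)$ of bounded sequences with $0\le u,v,z\le1$, put

$$(Ax)_j=\big(v_j+u_j/j,\ z_j-\ell(u)\big),\qquad y=0,\qquad \langle x,\sigma\rangle=-\sum_j2^{-j}z_j .$$

Then $A$ is onto and $M=\{0\}$, so $\alpha=0$. The points $x^{(m)}=(\mathbf 1_{\{j\ge m\}},0,1)$ have cost $-1$, the least on $K$. Also $Ax^{(m)}$ has norm $1/m$ and vanishes for $j<m$. Hence $g\le-1=g(0)$, so $\beta=-1$, and $\alpha_n=-1$ for all $n$ when $\{\varphi_k\}$ is the coordinate basis. Here only the second part of (H) fails.

If we delete $z$ and the second component of $A$, and use the cost $-\ell(u)$, the values are the same and only the first part of (H) fails.

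## REFERENCES

1. Tobias, T., Approximation method for the solution of programming problems with operator constraints, Eesti NSV Tead. Akad. Toimetised, Füüsika, Matemaatika, 29, No. 1 (1980).
2. Levin, V. L., in: Methods of Functional Analysis in Mathematical Economics, Nauka, Moscow, 1978, p. 23–55 (in Russian; cited after [1]).
3. Evstigneev, I. V., in: Lecture Notes in Economics and Mathematical Systems, 133, Springer, Berlin, 1976, p. 34–48 (cited after [1]).
4. Tröltzsch, F., Math. Operationsforsch. Statist., Ser. Optimization, 8, No. 4, 471–483 (1977) (cited after [1]).
5. Korman, J., McCann, R. J., Seis, C., A penalization approach to linear programming duality with application to capacity constrained transport, arXiv:1309.3022 (2013).
6. Fan, K., Minimax theorems, Proc. Nat. Acad. Sci. USA, 39, 42–47 (1953).
7. Borwein, J. M., Zhuang, D., On Fan's minimax theorem, Math. Programming, 34, 232–234 (1986).
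8. von Neumann, J., Morgenstern, O., Theory of Games and Economic Behavior, Princeton University Press, 1944, §16.
9. Morrison, D. D., Optimization by least squares, SIAM J. Numer. Anal., 5, 83–88 (1968).
10. Levin, V. L., in: Mathematical Economics and Functional Analysis, Nauka, Moscow, 1974, p. 94–108 (in Russian; cited after [1]).
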